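\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{How Many Generated Samples Does Post-GAN Boosting Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private post-GAN boosting (Neunhoeffer, Wu and Dwork, 2021) draws equally many samples from each of $N$ stored generators and reweights this pool against $N$ stored discriminators. We ask how many draws are needed, in the worst case over black-box generators, for the best reweighting of the pool to come within $\alpha$ of the payoff of the best mixture of generators. For large $N$ and $N^{-1/20}\le\alpha\le 1/16$, a pool allocated in advance needs $\Theta(N\log N/\alpha^2)$ draws, and $R\le 1/(4\sqrt\alpha)$ rounds of adaptive sampling save at most a factor $O(R^5)$. With unrestricted adaptivity the answer is $\Theta(N/\alpha)$ whenever $\log(2N)/N\le\alpha\le1/2$. This is a factor $1/\alpha$ below the cost of finding good mixture weights for the generators. The lower bounds hold without any privacy constraint. The $O(N/\alpha)$ bound is attained by an efficient $(\eps,\delta)$-differentially private algorithm that needs, up to a constant, no more private records than the original guarantee for post-GAN boosting.
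\end{abstract}

\section{Introduction}
Synthetic data let analysts study a sensitive population with ordinary statistical tools, and differential privacy \citep{DMNS} limits what such data reveal about any one person. A convenient way to produce private synthetic data is to generate a pool of candidate records and then privately reweight them to resemble the real ones. This approach consumes both private records and generated records. Each generated record has to be produced, stored and scored, and no reweighting can repair a pool that lacks the right candidates.

Private post-GAN boosting (PGB), due to \citet{NWD}, takes its candidates from the checkpoints of a private generative adversarial network (GAN). Its motivation is that a mixture of checkpoints can be good even when each checkpoint is poor. PGB draws a fixed number of samples from every stored generator and solves a zero-sum game between these samples and the stored discriminators. Its output can be no better than the value of that game. \citet{NWD} bound the value for Lipschitz discriminators when every private record has a generated neighbor, an assumption that they note is strong. This leaves open how many samples it takes for the pool to be as good as the mixture that motivated it.

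In this paper, we determine how far the sampling step of PGB can be improved. There are $k$ generators, which we can only sample, and $N$ discriminators; PGB has $k=N$. The goal is a pool whose game value exceeds that of the best mixture of generators by at most $\alpha$. By Hoeffding's inequality, the equal allocation of PGB achieves this with $O(k\log(2kN)/\alpha^2)$ draws.

We first show that sampling on demand needs only
\[
O\!\left(\frac{k}{\alpha}+\frac{\log(2kN)}{\alpha^2}\right)
\]
draws, even under $(\eps,\delta)$-differential privacy (Theorems~\ref{thm:upper} and~\ref{thm:privacy}). When the first term dominates, a typical generator is sampled $O(1/\alpha)$ times. This is too few to estimate even one of its scores to within $\alpha$. The saving is possible because PGB reweights individual samples: an unusually good draw misleads an estimate of a generator, but it improves the pool.

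We then prove lower bounds, which hold even if the dataset is public. The bound above is optimal up to a constant when $k=N$ and $\log(2N)/N\le\alpha\le1/2$, and also when $k\le N$, $N$ is large and $N^{-1/20}\le\alpha\le1/16$ (Theorem~\ref{thm:lower}). Our main lower bound shows that one cannot get this saving by running PGB, inspecting the result and resampling a few times. In the second parameter range, an algorithm with $R\le\min\{k/4,\,1/(4\sqrt\alpha)\}$ rounds of sampling needs
\[
\Omega\!\left(\frac{k\log N}{R^5\alpha^2}\right)
\]
draws (Theorem~\ref{thm:rounds}). So in that range the equal allocation is optimal up to a constant for each fixed $R$, and for $k=N$ the optimal pool size takes $\Omega(\alpha^{-1/5})$ rounds to reach. The hard instances use linear discriminators, and some mixture of their generators fools every discriminator exactly. They are worst-case instances, and we do not claim that GAN training produces them.

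\textbf{Related work.}
\citet{Liu} analyze private reweighting of a given public support in terms of its best mixture error. For the number of \emph{private} records needed in query release, see \citet{BUV} and \citet{LT} under approximate privacy, and \citet{Fitz} and \citet{Zou} under pure privacy. Our question concerns the cost of building the support.

The closest work is on adaptive sampling from several sources. \citet{Niss} test whether a target lies in the convex hull of the sources' means, \citet{Narg} collect prescribed counts from demographic groups, and \citet{Rezaei} use bandit algorithms to choose a mixture of generative models. The game dynamics of \citet{HJZ}, applied to generators and discriminators, find a near-optimal mixture without privacy from $\widetilde O((k+\log N)/\alpha^2)$ draws. Sampling that mixture gives the best earlier bound that we know for our problem. The term $k/\alpha^2$ is unavoidable on this route, since with one discriminator, finding the mixture is best-arm identification \citep{MT04}. Rates of order $1/\alpha$ are known for the different task of learning a classifier that is perfect on all sources \citep{BHPQ}. \citet{HMQ} study the tradeoff between samples and rounds in multi-distribution learning. In its realizable case $O(\log k)$ rounds suffice, and they prove polynomial round lower bounds in an oracle model for the agnostic case. For a single source, \citet{HLO} bound the number of samples whose convex hull contains a given point.

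We use several known techniques. Our distinguisher samples from its own multiplicative weights, as in DualQuery \citep{DualQuery}. Our allocation rule combines the Tsallis entropy method of \citet{AB} with Shannon entropy, as \citet{ZS} do for bandits with delays. The round lower bound uses a hidden chain in the spirit of \citet{Nem}, together with the second moment method for sparse signals \citep{Ingster}. The new ingredients are a nonnegative reward that can be computed from very noisy private feedback, and a chain of generators that both hides its last link and forces the pool to contain many samples from it.

\section{Preliminaries}
A dataset $X\in\cX^n$ consists of $n$ records from a domain $\cX$. We write $\Delta(B)$ for the distributions on a finite set $B$, $\Delta_k=\Delta([k])$, and $u_+=\max\{u,0\}$. Logarithms are natural.

\begin{definition}[Differential Privacy (DP) \citep{DMNS}]
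An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(X)\in S]\le e^\eps\Pr[\mathcal A(X')\in S]+\delta$ for every event $S$ and all $X,X'$ that differ in one record. We write $\eps$-DP when $\delta=0$.
\end{definition}

\begin{lemma}[Composition \citep{BS}]\label{lem:comp}
Consider an adaptive composition of algorithms that are $\eps_1$-DP, $\eps_2$-DP, and so on, and let $\rho=\frac12\sum_t\eps_t^2$. For every $\delta\in(0,1)$, the composition is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\end{lemma}

Suppose one record changes each score $s_j(X)$ by at most $c$. Then sampling $j$ with probability proportional to $e^{s_j(X)}$ is $2c$-DP (the \emph{exponential mechanism} of \citealp{MT07}), and releasing one score with Laplace noise of scale $\beta$ is $(c/\beta)$-DP.

\subsection{The Post-GAN Game and Its Pool}
We are given discriminators $D_1,\dots,D_N\colon\cX\to[0,1]$ and generators $G_1,\dots,G_k$, which we identify with distributions on $\cX$. As in PGB, they are treated as public, and the privacy cost of training them is counted separately. Let $q_j$ be the average of $D_j$ over $X$. The payoff of \citet{NWD} is
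\[
U(x,D_j)=q_j+1-D_j(x)\in[0,2],
\]
extended linearly to distributions in each argument. A payoff of $1$ corresponds to random guessing. The value of a finite pool $B$ and the value of the best mixture $G_\lambda=\sum_i\lambda_iG_i$ are
\[
V(B)=\min_{\phi\in\Delta(B)}\max_j U(\phi,D_j)=\max_{\psi\in\Delta_N}\min_{x\in B}U(x,\psi),
\qquad
V^*=\min_{\lambda\in\Delta_k}\max_j U(G_\lambda,D_j).
\]
We fix a minimizer $\lambda^*$ and set $V(\emptyset)=\infty$. Enlarging $B$ never increases $V(B)$, and one private record changes $V(B)$ by at most $1/n$.

\begin{definition}[Pool Builder]
A pool builder receives the dataset, the discriminators and sample access to the generators. In each round it chooses how many independent samples to draw from each generator, based on everything seen in earlier rounds. It outputs the set $B$ of all its draws. It uses $M$ draws and $R$ rounds if it never exceeds these numbers. It is $\alpha$-accurate if, on every instance with $k$ generators and $N$ discriminators, $V(B)\le V^*+\alpha$ with probability at least $2/3$.
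\end{definition}

PGB uses a one-round builder with $r$ draws per generator. If $r\ge\log(6kN)/(2\alpha^2)$, then with probability at least $2/3$ all $kN$ empirical score means are within $\alpha$ of their expectations. Giving each sample from $G_i$ the weight $\lambda_i^*/r$ shows that this builder is $\alpha$-accurate.

\section{Private On-Demand Sampling}
If the current pool has value above $V^*+\alpha$, then some mixture of discriminators witnesses this, and some generator produces samples that beat the whole pool against that mixture. The amount by which a sample beats the pool is bounded and nonnegative, and for that generator its mean is at least $\alpha$. Such a quantity can be detected from $O(1/\alpha)$ draws. Two difficulties remain. The witness changes as the pool grows, and it depends on the private data, so we can afford to see only one random discriminator from it at a time.

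\subsection{Rewarding Generators by Overflow.}
Suppose first that we have a target $v\in[0,2]$ and a margin $\gamma\in(0,1]$ with $V^*\le v-3\gamma$. Define
\[
g_j(x)=\tfrac13\big(v-U(x,D_j)\big),\qquad\text{so that}\qquad \E_{G_{\lambda^*}}[g_j]\ge\gamma\quad\text{for all }j.
\]
We seek nonnegative weights on the draws under which every $g_j$ has a positive sum. In round $t$ the distinguisher privately releases a function $f_t\colon\cX\to[-1,1]$, which is an unbiased estimate of its current mixture of the $g_j$. Every point $x$, whether or not it has been drawn, has a weight $a_t(x)\in[0,1]$ that follows projected gradient ascent \citep{Zink}. The \emph{overflow} $o_t(x)\in[0,1]$ is the part of the step that is cut off at the upper boundary:
\begin{equation}\label{eq:overflow}
a_{t+1}(x)=\min\big\{1,(a_t(x)+\eta f_t(x))_+\big\},\qquad
o_t(x)=\tfrac1\eta\big(a_t(x)+\eta f_t(x)-1\big)_+ .
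\end{equation}
For a new draw, both are computed by replaying $f_1,\dots,f_t$. We use the overflow as the reward of the generator that produced the draw.

\subsection{Building the Pool via No-Regret Dynamics.}
Algorithm~\ref{alg} allocates draws by a bandit method run on these rewards. Its parameters are
\[
\Lambda=\log(2kN),\quad \eta=\frac{\gamma}{16},\quad T=\Big\lceil\frac{4\Lambda}{\eta^2}\Big\rceil,\quad b=\Big\lceil\frac{k\eta}{\Lambda}\Big\rceil,\quad K=\frac{4k}{b},\quad
h(w)=\frac{2}{\eta}\log w-\frac{K}{\sqrt{kw}} .
\]
The function $h$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Its first term keeps the allocation from moving faster than the weights $a_t$, and its second term controls rarely sampled generators.

\begin{algorithm}[h]
\caption{Private On-Demand Sampling for a Target Value}\label{alg}
\begin{algorithmic}
\REQUIRE dataset $X$, generators, discriminators, target $v$, margin $\gamma$.
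\STATE \textbf{Initialize} $w_1=(1/k,\dots,1/k)$, $a_1\equiv0$ and $Y_0=0\in\mathbb R^N$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Sampler}: Let $p_{t,i}=(w_{t,i}+1/k)/2$. Choose random integers $n_{t,i}\in[0,bp_{t,i}+1]$ with sum $b$ and means $bp_{t,i}$. Draw a batch $B_{t,i}$ of $n_{t,i}$ samples from each $G_i$.
\STATE \textbf{Distinguisher}: Draw $j_t$ from $\psi_t(j)\propto\exp(-\eta Y_{t-1}(j))$, and a bit $\xi_t$ with mean $(1+q_{j_t})/3$. Release $f_t=(v+D_{j_t})/3-\xi_t$. Internally set $Y_t=Y_{t-1}+y_t$, where
\[ y_t(j)=\frac1b\sum_i\sum_{x\in B_{t,i}}a_t(x)g_j(x). \]
\STATE \textbf{Update}: Define $a_{t+1}$ and $o_t$ by \eqref{eq:overflow}. With $\nu_t\ge0$ chosen so that $w_{t+1}\in\Delta_k$, set
\[ \hat o_{t,i}=\frac1{bp_{t,i}}\sum_{x\in B_{t,i}}o_t(x),\qquad h(w_{t+1,i})=h(w_{t,i})+\hat o_{t,i}-\nu_t. \]
\ENDFOR
\STATE Output all the draws.
\end{algorithmic}
\end{algorithm}

To obtain the $n_{t,i}$, place intervals of lengths $bp_{t,i}$ end to end and count the points of a uniformly shifted integer grid in each. Sums over a batch count repeated points with multiplicity.

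Since $V^*$ is unknown, the full builder runs in phases. Let $u_s=2(3/4)^s$ and let $\ell$ be the least integer with $u_\ell\le\alpha$. Start with a pool $B$ of one draw. In phase $s=0,\dots,\ell-1$, put $c_s=\ell-s+4$ and do the following.
\begin{enumerate}
\item Release $\hat V$, which is $V(B)$ plus Laplace noise of scale $u_s/(8c_s)$.
\item Let $v$ be $\hat V-3u_s/8$ clipped to $[0,2]$. Run Algorithm~\ref{alg} independently $c_s$ times with target $v$ and margin $u_s/12$, and add all the draws to $B$.
\end{enumerate}
The builder uses $\mathrm{poly}(k,N,n,1/\alpha)$ discriminator evaluations and solves only linear programs and monotone scalar equations.

\begin{theorem}[Pool Size]\label{thm:upper}
For all $k,N\ge1$ and $\alpha\in(0,1]$, this builder uses $O(k/\alpha+\Lambda/\alpha^2)$ draws and $O(\Lambda/\alpha^2)$ rounds, and $V(B)\le V^*+\alpha$ with probability at least $7/8$.
\end{theorem}

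\begin{theorem}[Privacy Guarantee]\label{thm:privacy}
There is an absolute constant $C$ such that, for $\eps\in(0,1]$ and $\delta\in(0,1/2]$, the builder is $(\eps,\delta)$-DP whenever $n\ge C\Lambda^{3/2}\sqrt{\log(1/\delta)}/(\eps\alpha^2)$.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. In outline, the best mixture overflows at rate about $\gamma$ or more. Because overflow is nonnegative, the allocation rule collects a constant fraction of it after a start-up cost. The collected overflow becomes gain for the weighted draws against the distinguisher. Since the distinguisher has low regret, the draws then gain against every discriminator.

\paragraph{Combining with PGB.}
When their parameters are optimized, Theorems 2 and 3 of \citet{NWD} guarantee an $\alpha$-approximate equilibrium on a pool $B$ from a number of records of order
\[
\frac{\sqrt{\log|B|\,\log(1/\delta)}\;\log(N\log|B|/\alpha)}{\eps\alpha^2}.
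\]
In their setting $|B|\ge k=N$, so this is at least of the order required by Theorem~\ref{thm:privacy}. Running our builder and then PGB therefore gives a synthetic distribution with payoff at most $V^*+3\alpha$ against every $D_j$, with constant probability, for a constant factor more private records.

\section{Lower Bounds}
The results of this section apply to all builders, including those that are neither private nor efficient. Throughout, $N_0$ and $c>0$ are absolute constants.

\subsection{Unrestricted Adaptivity.}
\begin{theorem}[Draws]\label{thm:lower}
Suppose an $\alpha$-accurate builder uses $M$ draws. If $\alpha\le1/2$, then $M\ge k/(3\alpha)$. If $N\ge N_0$ and $N^{-1/20}\le\alpha\le1/16$, then also $M\ge c\log N/\alpha^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:upper}, it determines the optimal pool size.

\begin{corollary}
If $k=N$ and $\log(2N)/N\le\alpha\le1/2$, the least number of draws of an $\alpha$-accurate builder is $\Theta(N/\alpha)$. If $k\le N$, $N\ge N_0$ and $N^{-1/20}\le\alpha\le1/16$, it is $\Theta(k/\alpha+\log N/\alpha^2)$.
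\end{corollary}

\subsection{Few Rounds of Sampling.}\label{sec:rounds}
\begin{theorem}[Rounds]\label{thm:rounds}
Let $N\ge N_0$, $\alpha\ge N^{-1/20}$, $1\le R\le1/(4\sqrt\alpha)$ and $4R\le k\le N$. Every $\alpha$-accurate builder with $R$ rounds uses at least $c\,k\log N/(R^5\alpha^2)$ draws.
\end{theorem}

\paragraph{The hard instance.}
Let $\cX=[-1,1]^N$ and $D_j(x)=(1+x_j)/2$. Set
\[
\mu=8R^2\alpha\le\frac12,\qquad m=\Big\lfloor\frac{\log N}{20\mu^2}\Big\rfloor,\qquad L=\Big\lfloor\frac NR\Big\rfloor,
\]
and fix disjoint blocks $J_1,\dots,J_R\subseteq[N]$ of size $L$. Form $S_u\subseteq J_u$ by including each coordinate independently with probability $\pi_u$, where $\pi_1=1$ and $\pi_u=N^{-2/3}$ for $u\ge2$. Let $S_{R+1}=\emptyset$. Independently, choose a uniformly random injection $\sigma\colon[R]\to[k]$.

Every generator outputs independent $\pm1$ coordinates. Generator $\sigma(u)$, which we call \emph{link $u$}, has mean $\mu$ on $S_u$, mean $-\mu$ on $S_{u+1}$, and mean $0$ elsewhere. The other generators are uniform on $\{\pm1\}^N$. The dataset consists of copies of $z=(\mu/R)\one_{J_1}$. The means of the links telescope, so their uniform mixture has mean $z$. Hence $V^*\le1$.

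Link $u$ repairs a deficit on $S_u$ but creates one on $S_{u+1}$. With only $m$ samples from each of the two links that touch it, the sparse set $S_{u+1}$ is invisible. So link $u+1$ looks like a uniform generator until link $u$ has been sampled heavily, and a builder advances by at most one link per round. Its first round is spent finding link $1$, so it ends with at most $m$ samples from link $R$. A mixture of discriminators can then be fitted to defeat those particular samples. Appendix~\ref{app:rounds} gives the full proof.

\paragraph{The dependence on $R$ is polynomial.}
The factor $R^5$ cannot be replaced by a subpolynomial function of $R$, as the following result shows. We prove it in Appendix~\ref{app:few}.

\begin{theorem}\label{thm:few}
For every $R\ge1$ and $\alpha\in(0,1]$ there is a non-private $\alpha$-accurate builder with $R$ rounds and
\[
O\!\left(\frac{k\Lambda}{R^2\alpha^2}+\frac{Rk\log(2kR)}{\alpha}+\frac{R^2\sqrt k\,\Lambda}{\alpha^2}\right)
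\]
draws. For $k=N\ge2$, $\alpha\ge N^{-1/20}$ and $R\le\alpha^{-1/3}$, this is $O(N\log N/(R^2\alpha^2))$.
\end{theorem}

Where this last bound and Theorem~\ref{thm:rounds} both apply, $R$ rounds thus save a factor between $\Omega(R^2)$ and $O(R^5)$ over the allocation of PGB. We have not determined the exponent.

\begin{thebibliography}{99}
\small
\bibitem[Audibert and Bubeck(2010)]{AB} J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 2010.
\bibitem[Blum et~al.(2017)]{BHPQ} A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. \emph{NeurIPS}, 2017.
\bibitem[Bun and Steinke(2016)]{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[Bun et~al.(2014)]{BUV} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
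\bibitem[Dwork et~al.(2006)]{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Fitzsimons(2026)]{Fitz} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem[Gaboardi et~al.(2014)]{DualQuery} M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth and Z. S. Wu. Dual Query: practical private query release for high dimensional data. \emph{ICML}, 2014.
\bibitem[Haghtalab et~al.(2022)]{HJZ} N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: learning optimally from multiple distributions. \emph{NeurIPS}, 2022.
\bibitem[Haghtalab et~al.(2025)]{HMQ} N. Haghtalab, O. Montasser and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
\bibitem[Hayakawa et~al.(2023)]{HLO} S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probability Theory and Related Fields}, 2023.
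\bibitem[Ingster(1997)]{Ingster} Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 1997.
\bibitem[Liu et~al.(2021)]{Liu} T. Liu, G. Vietri, T. Steinke, J. Ullman and Z. S. Wu. Leveraging public data for practical private query release. \emph{ICML}, 2021.
\bibitem[Lyu and Talwar(2024)]{LT} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem[Mannor and Tsitsiklis(2004)]{MT04} S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 2004.
\bibitem[McSherry and Talwar(2007)]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Nargesian et~al.(2021)]{Narg} F. Nargesian, A. Asudeh and H. V. Jagadish. Tailoring data source distributions for fairness-aware data integration. \emph{PVLDB}, 2021.
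\bibitem[Nemirovski(1994)]{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 1994.
\bibitem[Neunhoeffer et~al.(2021)]{NWD} M. Neunhoeffer, Z. S. Wu and C. Dwork. Private post-GAN boosting. \emph{ICLR}, 2021. arXiv:2007.11934.
\bibitem[Niss et~al.(2022)]{Niss} L. Niss, Y. Sun and A. Tewari. Achieving representative data via convex hull feasibility sampling algorithms. arXiv:2204.06664, 2022.
\bibitem[Rezaei et~al.(2024)]{Rezaei} P. Rezaei, F. Farnia and C. T. Li. Be more diverse than the most diverse: optimal mixtures of generative models via Mixture-UCB bandit algorithms. arXiv:2412.17622, 2024.
\bibitem[Zimmert and Seldin(2020)]{ZS} J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. \emph{AISTATS}, 2020.
\bibitem[Zinkevich(2003)]{Zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
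\bibitem[Zou(2026)]{Zou} Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:privacy}}\label{app:upper}
The first two lemmas hold for every outcome of the randomness in Algorithm~\ref{alg}.

\begin{lemma}[Overflow]\label{lem:overflow}
For every $x\in\cX$ and all $t,\tau\le T$,
\[
\text{(a)}\ \ \sum_{s\le\tau}o_s(x)\ge\sum_{s\le\tau}f_s(x)-\frac1\eta,
\qquad
\text{(b)}\ \ a_t(x)f_t(x)\ge o_t(x)+\frac{a_{t+1}(x)^2-a_t(x)^2}{2\eta}-\frac\eta2 .
\]
\end{lemma}
\begin{proof}
For (a), sum the inequality $a_{s+1}\ge a_s+\eta f_s-\eta o_s$ and use $a_1=0$ and $a_{\tau+1}\le1$. For (b), let $u=a_t+\eta f_t$. If $u>1$, then $a_{t+1}=1$ and $u=1+\eta o_t$. Otherwise $o_t=0$ and $a_{t+1}\le|u|$. In both cases $a_{t+1}^2+2\eta o_t\le u^2\le a_t^2+2\eta a_tf_t+\eta^2$.
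\end{proof}

\begin{lemma}[Allocation]\label{lem:alloc}
Let $W_\tau=\sum_{t\le\tau}\ip{p_t}{\hat o_t}$. For all $t,\tau\le T$,
\[
\text{(a)}\ \ \sum_i(p_{t+1,i}-p_{t,i})_+\le\eta\ip{p_t}{\hat o_t},
\qquad
\text{(b)}\ \ \max_i\sum_{s\le\tau}\hat o_{s,i}\le4W_\tau+\frac{2\log k}{\eta}+2K .
\]
\end{lemma}
\begin{proof}
Fix $t$, drop it from the notation, and write $w'$ for $w_{t+1}$. Define $\tilde w_i$ by $h(\tilde w_i)=h(w_i)+\hat o_i$. Then $\tilde w_i\ge w_i$. So the normalizer $\nu$ exists and is nonnegative, and $\tilde w_i\ge w_i'$. Since $o_t\le1$ and $p_i\ge\sqrt{w_i/k}$,
\[
\hat o_i\le1+\frac1{bp_i}\le1+\frac{K}{4\sqrt{kw_i}}\le\frac{2\log2}{\eta}+\Big(1-\frac1{\sqrt2}\Big)\frac K{\sqrt{kw_i}}=h(2w_i)-h(w_i).
\]
Hence $\tilde w_i\le2w_i\le4p_i$. From $h'(w)\ge2/(\eta w)$ we get $\tilde w_i-w_i\le\eta\tilde w_i\hat o_i/2\le2\eta p_i\hat o_i$. The increase in $p_i$ is at most half of this, which proves (a).

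Let $H(w)=2w/\eta+K\sqrt{w/k}$, so that $H'(w)=wh'(w)$. Integrating gives
\[
H(\tilde w_i)-H(w_i)\le\tilde w_i\hat o_i\le4p_i\hat o_i,\qquad H(\tilde w_i)-H(w_i')\ge w_i'\nu .
\]
Subtract and sum over $i$ to obtain $\nu\le4\ip p{\hat o}+\sum_iH(w_i)-\sum_iH(w_i')$. On $\Delta_k$ the function $\sum_iH(w_i)$ lies in $[2/\eta,\,2/\eta+K]$. Telescoping therefore gives $\sum_{s\le\tau}\nu_s\le4W_\tau+K$. Finally,
\[
\sum_{s\le\tau}\hat o_{s,i}=h(w_{\tau+1,i})-h(1/k)+\sum_{s\le\tau}\nu_s ,
\]
where $h(w_{\tau+1,i})\le0$ and $-h(1/k)=(2\log k)/\eta+K$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:target}
Algorithm~\ref{alg} uses $O(k/\gamma+\Lambda/\gamma^2)$ draws. If $V^*\le v-3\gamma$, its output has value less than $v$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
The number of draws is $bT\le(1+k\eta/\Lambda)\cdot5\Lambda/\eta^2=5\Lambda/\eta^2+5k/\eta$.

Suppose $\min_jY_t(j)>0$ for some $t$. Then the weights $a_s(x)$ of the draws up to time $t$ are not all zero. Normalizing them gives a distribution $\phi$ with $\E_\phi[g_j]>0$ for all $j$, so the output has value less than $v$. Let $\tau$ be the first such $t$, or $T$ if there is none. By Markov's inequality it suffices to show $\E\tau\le T/2$.

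Define
\[
\bar o_{t,i}=\E_{x\sim G_i}[o_t(x)],\qquad \Gamma_t=\sum_ip_{t,i}\,\E_{x\sim G_i}[a_t(x)f_t(x)] ,
\]
where the expectations are over $x$ only. Let $\E_t$ denote expectation given rounds $1,\dots,t-1$. These rounds determine $a_t$, $p_t$, $\psi_t$ and the event $\{\tau\ge t\}$. Given them, the batches of round $t$ are independent of $f_t$, and $\E_t f_t(x)=\sum_j\psi_t(j)g_j(x)$ for every fixed $x$. Therefore
\begin{equation}\label{eq:cond}
\E_t\,\hat o_t=\E_t\,\bar o_t,\qquad \E_t\ip{\psi_t}{y_t}=\E_t\,\Gamma_t,\qquad \E_t\,\E_{x\sim G_{\lambda^*}}[f_t(x)]\ge\gamma .
\end{equation}
Since $\tau$ is a bounded stopping time, we may sum each of these over $t\le\tau$ and take expectations.

\emph{The collected overflow is small.} We have $|y_t(j)|\le1$, so $\min_jY_\tau(j)\le1$ by the definition of $\tau$. By Hoeffding's lemma, round $t$ changes $\log\sum_je^{-\eta Y(j)}$ by at most $-\eta\ip{\psi_t}{y_t}+\eta^2/2$. Summing gives the usual regret bound
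\begin{equation}\label{eq:hedge}
\sum_{t\le\tau}\ip{\psi_t}{y_t}\le1+\frac{\log N}\eta+\frac{\eta\tau}2 .
\end{equation}
Let $A_{t,i}=\E_{x\sim G_i}[a_t(x)^2]\in[0,1]$, so that $A_1=0$. Summation by parts and Lemma~\ref{lem:alloc}(a) give
\[
\sum_{t\le\tau}\ip{p_t}{A_{t+1}-A_t}=\ip{p_\tau}{A_{\tau+1}}-\sum_{t<\tau}\ip{p_{t+1}-p_t}{A_{t+1}}\ge-\eta W_\tau .
\]
By Lemma~\ref{lem:overflow}(b), it follows that $\sum_{t\le\tau}\Gamma_t\ge\sum_{t\le\tau}\ip{p_t}{\bar o_t}-W_\tau/2-\eta\tau/2$. Taking expectations and using \eqref{eq:cond} and \eqref{eq:hedge},
\begin{equation}\label{eq:small}
\tfrac12\,\E W_\tau\le1+\frac{\log N}{\eta}+\eta\,\E\tau .
\end{equation}

\emph{The collected overflow grows with $\tau$.} By Lemma~\ref{lem:overflow}(a), \eqref{eq:cond} and Lemma~\ref{lem:alloc}(b),
\[
\gamma\,\E\tau-\frac1\eta\le\E\sum_{t\le\tau}\ip{\lambda^*}{\bar o_t}=\E\sum_{t\le\tau}\ip{\lambda^*}{\hat o_t}\le4\,\E W_\tau+\frac{2\log k}\eta+2K .
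\]
Substitute \eqref{eq:small}, $\gamma=16\eta$ and $K\le4\Lambda/\eta$. Since $\eta\le1/16$, we obtain
\[
8\eta\,\E\tau\le8+\frac{1+8\log N+2\log k+8\Lambda}{\eta}\le\frac{16\Lambda}\eta .
\]
Thus $\E\tau\le2\Lambda/\eta^2\le T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that $V(B)\le V^*+u_s$ after $s$ phases, unless an unlikely event occurs. This holds for $s=0$ because $u_0=2$. Suppose it holds at the start of phase $s$. If $V(B)\le V^*+3u_s/4$, there is nothing to prove. Otherwise, except with probability $e^{-c_s}$, the noise is at most $u_s/8$ in absolute value. Then
\[
V^*+u_s/4\le\hat V-3u_s/8\le V(B)-u_s/4\le V^*+3u_s/4 .
\]
So no clipping occurs, and Lemma~\ref{lem:target} applies with $\gamma=u_s/12$. Except with probability $2^{-c_s}$, the new pool has value less than $v\le V^*+u_{s+1}$. The total failure probability is at most $\sum_{i\ge5}(e^{-i}+2^{-i})\le1/8$.

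By the minimality of $\ell$, we have $u_s\ge(3\alpha/4)(4/3)^{\ell-s}$. Hence
\begin{equation}\label{eq:geom}
\sum_{s<\ell}c_s^2\,u_s^{-d}=O(\alpha^{-d})\qquad\text{for }d\in\{1,2,4\}.
\end{equation}
Phase $s$ uses $O(c_s(k/u_s+\Lambda/u_s^2))$ draws and $O(c_s\Lambda/u_s^2)$ rounds, so \eqref{eq:geom} gives the stated totals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The data affect the draws only through the values $\hat V$ and the pairs $(j_t,\xi_t)$. Fix all earlier releases and draws; this fixes the functions $a_s$ for $s\le t$. One record then changes each $Y_{t-1}(j)$ by at most $T/(3n)$, so the choice of $j_t$ is $(2\eta T/(3n))$-DP. Both outcomes of $\xi_t$ have probability at least $1/3$, and one record changes these probabilities by at most $1/(3n)$. So $\xi_t$ is $(1/n)$-DP. As $\eta T\ge3$, each round is $(\eta T/n)$-DP.

In Lemma~\ref{lem:comp}, a run of Algorithm~\ref{alg} thus contributes $\eta^2T^3/(2n^2)=O(\Lambda^3/(\gamma^4n^2))$ to $\rho$. The release of $\hat V$ in phase $s$ contributes $32c_s^2/(u_sn)^2$. By \eqref{eq:geom}, $\rho=O(\Lambda^3/(\alpha^4n^2))$, and the theorem follows.
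\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}
We use the random instance of Section~\ref{sec:rounds}. Its dataset and discriminators do not depend on $\sigma$ or on the sets $S_u$. Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly over the allowed $\alpha$, $R$ and $k$. For large $N$,
\[
\frac{\log N}{40\mu^2}\le m\le\frac{\log N}{\alpha^2}\le N,\qquad e^{2m\mu^2}\le N^{1/10},\qquad L\ge\frac N{2R}.
\]
Give each generator a \emph{tape} of $N^2$ independent samples, and answer the builder's requests by reading the tapes in order. We call the collection of all tapes the \emph{table}. Its $j$th \emph{column} consists of the $j$th coordinates of all entries. Given $\sigma$, the columns are independent, each taken together with the indicator of $j\in\bigcup_uS_u$.

\begin{lemma}[The last link is needed]\label{lem:cert}
Let $\alpha\ge N^{-1/20}$, $R\le1/(4\sqrt\alpha)$ and $R\le k\le N$. Let $B^+$ consist of the first $m$ entries of tape $\sigma(R)$ and all entries of the other tapes. Then $V(B^+)>1+\alpha$ with probability $1-o(1)$.
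\end{lemma}
\begin{proof}
Fix $\sigma$, and let $x^1,\dots,x^m$ be the first entries of tape $\sigma(R)$. Define $\theta\in\mathbb R_{\ge0}^N$ to be zero outside the blocks, and for $j\in J_u$ let
\[
\theta_j=\frac{\one[j\in S_u]}{L\pi_u}\,\omega_j,\qquad
\omega_j=\begin{cases}1&\text{if }u<R,\\ \prod_{l\le m}(1+\mu x^l_j)^{-1}&\text{if }u=R.\end{cases}
\]
A random sign $y$ with mean $\mu\le1/2$ satisfies
\[
\E\frac1{1+\mu y}=1,\qquad \E\frac y{1+\mu y}=0,\qquad \E\frac1{(1+\mu y)^2}=\frac1{1-\mu^2}\le e^{2\mu^2}.
\]
Hence $\Theta_u=\sum_{j\in J_u}\theta_j$ has mean $1$, and
\[
\E\|\theta\|_2^2\le R\cdot\frac{N^{1/10}}{LN^{-2/3}}\le2R^2N^{-7/30}.
\]
Also $\E[\theta_jx_j^l]=0$ for all $j$ and $l$. For $j\in J_R$ this follows from the second identity. For other $j$, the sign $x^l_j$ is uniform and independent of $\theta_j$. Each of the following events now has probability $1-o(1)$.
\begin{enumerate}
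\item \emph{$|\Theta_u-1|\le1/(16R)$ for all $u$.} By independence across $j$ and Chebyshev's inequality, the failure probability is at most $256R^2\,\E\|\theta\|_2^2\le2\alpha^{-2}N^{-7/30}$.
\item \emph{$\ip\theta{x^l}\le R\alpha$ for all $l\le m$.} In the same way, the failure probability is at most $m\,\E\|\theta\|_2^2/(R\alpha)^2\le2N^{-1/30}\log N$.
\item \emph{Every entry $x$ of every tape $i\ne\sigma(R)$ satisfies $\ip\theta x\le\ip\theta{\bar x_i}+R\alpha$, where $\bar x_i$ is the mean of $G_i$.} By Markov's inequality, $\|\theta\|_2^2\le R^2N^{-1/6}$ except with probability $2N^{-1/15}$. Condition on sets $S_u$ and a tape $\sigma(R)$ for which this holds. By Hoeffding's inequality, each entry fails with probability at most $\exp(-\alpha^2N^{1/6}/2)\le\exp(-N^{1/15}/2)$. There are at most $N^3$ entries.
\end{enumerate}
Assume all three events. The quantity $\ip\theta{\bar x_i}$ is zero for a uniform generator. For link $u<R$ it equals $\mu(\Theta_u-\Theta_{u+1})\le\mu/(8R)=R\alpha$. So $\ip\theta x\le2R\alpha$ for all $x\in B^+$. On the other hand, $\ip\theta z=\mu\Theta_1/R\ge7R\alpha$ and $\|\theta\|_1\le2R$. For $\psi=\theta/\|\theta\|_1$ and every $x\in B^+$, we conclude that
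\[
U(x,\psi)=1+\tfrac12\ip\psi{z-x}\ge1+\tfrac54\alpha .\qedhere
\]
\end{proof}

\begin{lemma}[The last link stays hidden]\label{lem:hide}
Under the assumptions of Theorem~\ref{thm:rounds}, a builder with $R$ rounds and $M\le km/(20R)$ draws reads more than $m$ entries of tape $\sigma(R)$ with probability at most $1/10+o(1)$.
\end{lemma}
\begin{proof}
Fix the builder's coins. Call a generator \emph{heavy} once more than $m$ of its entries have been requested. Let $I_r$ be the set of generators that become heavy in round $r$. On every table,
\[
\sum_r|I_r|\le M/m\le k/(20R).
\]
Say that round $r$ \emph{jumps} if $I_r$ meets $\{\sigma(r),\dots,\sigma(R)\}$. Let $E_r$ be the event that no round before $r$ jumps, and let $F_r$ be the event that $r$ is the first round that jumps. If $\sigma(R)$ becomes heavy, then some $F_r$ occurs. The set $I_1$ is fixed in advance, so $\Pr[F_1]\le R|I_1|/k$.

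Now fix $r\ge2$. Let $Z_r$ consist of $\sigma$ and the table, with all entries after the $m$th deleted from the tapes $\sigma(r-1),\dots,\sigma(R)$. Rounds $1,\dots,r-1$ request no deleted entry until one of them jumps. We can therefore simulate the builder from $Z_r$ until it jumps or announces its requests for round $r$. So $\one_{F_r}$ and $|I_r|\one_{E_r}$ are functions of $Z_r$.

Consider a modified experiment in which $S_r,\dots,S_R$ are replaced by empty sets. Denote its probabilities and expectations by $\Pr'$ and $\E'$. Given $\sigma$, the two laws of $Z_r$ differ only in the columns $j\in J_u$ with $u\ge r$. In the modified experiment such a column is uniform. In the original one it is uniform except that, with probability $N^{-2/3}$, its $2m$ retained entries on tapes $\sigma(u-1)$ and $\sigma(u)$ have means $\mp\mu$. The $\chi^2$-divergence of this column from uniform is
\[
N^{-4/3}\big((1+\mu^2)^{2m}-1\big)\le N^{-4/3+1/10}.
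\]
The quantity $1+\chi^2$ is multiplicative over independent columns. So the divergence between the two laws of $Z_r$ is at most $\exp(N^{-7/30})-1\le2N^{-7/30}$, and their total variation distance is at most $\zeta=N^{-7/60}$.

In the modified experiment the links $r,\dots,R$ are uniform generators. Hence, given $\sigma(1),\dots,\sigma(r-1)$, the table is independent of $\sigma(r),\dots,\sigma(R)$. Condition on the table and on $\sigma(1),\dots,\sigma(r-1)$. This fixes all the sets $I_1,\dots,I_R$. The event $E_r$ is then either impossible, or it says exactly that $\sigma(r),\dots,\sigma(R)$ avoid $I_1\cup\dots\cup I_{r-1}$. Given this event, each of these indices is uniform on a set of at least $k-R-M/m\ge k/2$ generators. A union bound gives
\[
{\Pr}'[F_r]\le\frac{2R}k\,\E'\big[|I_r|\one_{E_r}\big].
\]
Both $\one_{F_r}$ and $(2R/k)|I_r|\one_{E_r}$ are functions of $Z_r$ with values in $[0,1]$. Returning to the original experiment, we get $\Pr[F_r]\le(2R/k)\,\E|I_r|+2\zeta$. Since $R\le N^{1/40}$,
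\[
\sum_{r\le R}\Pr[F_r]\le\frac{2R}k\cdot\frac k{20R}+2R\zeta=\frac1{10}+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Suppose $M\le km/(20R)$; in particular, no tape is exhausted. By the two lemmas, with probability $9/10-o(1)$ we have $B\subseteq B^+$ and $V(B)\ge V(B^+)>1+\alpha\ge V^*+\alpha$. For large $N$, the builder therefore fails with probability more than $1/3$ on some fixed instance. So an $\alpha$-accurate builder has
\[
M>\frac{km}{20R}\ge\frac{k\log N}{51200\,R^5\alpha^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
For the first bound, let $\cX=[0,1]$, let $D_j(x)=x$ for all $j$, and let every record equal $2\alpha$. One generator, chosen uniformly, outputs a bit with mean $2\alpha$. The others always output $0$. Then $V^*=1$, while a pool without a $1$ has value at least $1+2\alpha$. Fix the builder's coins, and let $M_i$ be the number of draws it makes from $G_i$ when all answers are $0$. It sees a $1$ with probability at most $\frac1k\sum_i2\alpha M_i\le2\alpha M/k$. Accuracy requires $2\alpha M/k\ge2/3$.

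For the second bound, take the instance of Section~\ref{sec:rounds} with $R=1$, but let all $k$ generators equal its single link. Then $V^*\le1$, and the draws are independent samples from that link however they are allocated. By Lemma~\ref{lem:cert} with $R=k=1$, the first $m$ such samples have value above $1+\alpha$ with probability $1-o(1)$. Hence $M>m\ge\log N/(2560\alpha^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}
\begin{proof}
For $R\le2$ use the allocation of PGB. Otherwise let $s=\lfloor(R-1)/2\rfloor\ge R/4$, and let $C$ be a large constant. In the first round, draw $r=\lceil C\Lambda/(s\alpha)^2\rceil$ samples from every generator. Then run $s$ stages of two rounds each.

At the start of a stage, let $\psi$ be an optimal strategy of the distinguisher for the current pool $B$. Put
\[
D_\psi=\sum_j\psi_jD_j,\qquad \kappa=\max_{x\in B}D_\psi(x),\qquad e_i=\E_{G_i}\big[(D_\psi-\kappa)_+\big].
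\]
Estimate every $e_i$ from $\lceil C\log(2ks)/\alpha\rceil$ fresh draws, and \emph{flag} $i$ if its estimate is at least $\alpha/4$. In the next round, \emph{complete} each generator that is flagged for the first time by drawing $\lceil C\Lambda/\alpha^2\rceil$ fresh samples from it.

For large $C$, each of the following statements fails with probability at most $1/20$.
\begin{enumerate}
\item All empirical score means of the first round are within $s\alpha/4$ of their expectations.
\item All empirical score means of the completing batches are within $\alpha/4$ of their expectations.
\item In every stage, each $i$ with $e_i\ge\alpha/2$ is flagged and no $i$ with $e_i\le\alpha/8$ is flagged.
\item In every stage, $\sum_ie_i=O(s\alpha\sqrt k)$.
\end{enumerate}
The first two follow from Hoeffding's inequality and the third from the multiplicative Chernoff bound. For the fourth, consider the functions $(D_\psi-\kappa)_+$ for all $\psi\in\Delta_N$ and $\kappa\in[0,1]$. By symmetrization, contraction and Massart's finite class lemma, the largest amount by which their expected average over the $kr$ first-round samples exceeds their empirical average has expectation at most $2(\sqrt{2\log N}+1)/\sqrt{kr}$. The function used in any stage vanishes on these samples. So Markov's inequality gives $\frac1k\sum_ie_i=O(\sqrt{\Lambda/(kr)})$ for all stages at once, which is the fourth statement.

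Assume all four statements. By the last two, each stage flags $O(s\sqrt k)$ generators. This gives the stated number of draws, and the builder halts if it would exceed that number.

For accuracy, consider a stage that starts with $V(B)>V^*+\alpha$, and let $d_i=\E_{G_i}[D_\psi]-\kappa\le e_i$. Since $V^*\ge U(G_{\lambda^*},\psi)=V(B)-\sum_i\lambda_i^*d_i$, we have $\sum_i\lambda^*_id_i>\alpha$. By the first two statements, $d_i\le s\alpha/4$ for all $i$, and $d_i\le\alpha/4$ if $i$ has been completed. So the generators with $d_i\ge\alpha/2$ have $\lambda^*$-mass at least $2/s$. None of them has been completed before, and all of them are completed in this stage. This can happen in at most $s/2$ of the $s$ stages. As $V(B)$ never increases, the final pool has $V(B)\le V^*+\alpha$.
\end{proof}

\end{document}
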